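# A Short Convergence Proof for Community Recovery and Interaction Estimation in Gossip Opinion Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit an algorithm of Xing, He, Fang, and Johansson that learns two hidden communities and their interaction probabilities from one trajectory of a gossip process with stubborn agents. Their main theorem states that the labels are correct after a finite time and that the probability estimates converge almost surely. We give a short, self-contained proof under the same assumptions. A telescoping sum shows that the time average of each regular agent is close to a fixed mixture of the two empirical community means. Both parts of the theorem then depend on one scalar, the difference of these means, which a single linear equation determines. The proof uses no stationary distribution, spectral estimate, matrix inverse, or general stochastic approximation theorem. Combined with the Azuma–Hoeffding inequality, it also gives the known convergence rate and a sharper sample-complexity bound.

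## 1 Introduction

The opinions in a social network are often easier to observe than the links, so one would like to infer communities from opinions alone. Xing, He, Fang, and Johansson [1] show that, for a two-community gossip model, time averages along one trajectory reveal both the communities and the interaction probabilities. Their algorithm is simple, but its analysis passes through the limit theory of the underlying Markov chain. This paper shows that the limit theory can be avoided.

### 1.1 Related work

We first describe the existing proof and related results, and then credit the ideas used here.

The convergence theorem is announced without proof in [2], for a slightly different algorithm, and is proved as Theorem 2 of [1]. That proof has five steps:

1. Perron–Frobenius theory shows that the expected update matrix is Schur stable.
2. A bound on random matrix products and a theorem of Diaconis and Freedman [3] give a stationary distribution.
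3. Martingale convergence and a stochastic approximation (SA) theorem from [4] give convergence of the time averages.
4. An explicit block-matrix inverse identifies their limit.
5. A second application of the SA theorem handles the estimator.

Persistent fluctuation caused by stubborn agents is studied in [5]. The paper [6] proves an ergodic theorem for random affine dynamics. It could be quoted in place of Steps 2 and 3, but this would only move the work into the citation. The papers [7, 8] treat random graphs, and they also compare time averages with the stationary mean. We know of no earlier proof of the theorem that avoids the stationary theory.

Our tools are classical. Breiman [9] uses a martingale to show that the time average of a conditional drift vanishes. The same decomposition, applied to a solution of the Poisson equation, appears in [10] and in Appendix F of [1], and a weighted version appears in Appendix D of [1]. Passing to square times is the standard proof of Rajchman's strong law [11, Theorem 5.1.2]. Lemma 1 is a simple form of Chung's lemma [12]. The algorithm, and the limiting balance equation on which its estimator is based, are due to [1, 2].

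### 1.2 Contributions

We work with balance equations at finite times, instead of first constructing a limit and then approximating it.

1. We show that the time averages satisfy these equations up to a vanishing residual (Proposition 1). Summing the equations over each community leaves one scalar unknown (Proposition 2). These two short arguments replace Steps 1–4.
2. We prove the main theorem of [1] in full (Theorem 1). The same scalar determines both the separation of the communities and the gain of the estimator. The entire proof consists of Propositions 1 and 2, Lemma 1, and the calculation following Theorem 1.
3. We obtain the sample complexity and the convergence rate from the same identities (Theorems 2 and 3). The time constant in Theorem 2 involves no spectral radius. It is smaller than that of [1] by a factor of at least $\frac23\sqrt{n_r}(n_r+1)$, where $n_r$ is the number of regular agents.

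### 1.3 Outline

Section 2 describes the model, and Section 3 derives the balance equations. Section 4 recalls the algorithm, Section 5 analyzes it, and Section 6 concludes. The appendices contain the proofs of the supplementary results. None of them is needed for Theorem 1.

**Notation.** We write $\mathbf 1$ for the all-one vector, $|\Omega|$ for the size of a finite set, $\rho(\cdot)$ for the spectral radius, and a.s. for almost surely. Limits, $o(\cdot)$, and $O(\cdot)$ refer to $t\to\infty$ with the model fixed. The index $k\in\{1,2\}$ denotes a community, so $3-k$ denotes the other one.

## 2 Problem Formulation

This section recalls the setting of [1].

### 2.1 Gossip Model with Stubborn Agents

A finite agent set $\mathcal V$ is split into regular agents $\mathcal V_r$ and stubborn agents $\mathcal V_s$. Agent $i$ has state $X_i(t)\in\mathbb R$ at time $t=0,1,\dots$. At each time one pair $\{i,j\}$ of distinct agents is drawn, with probability $w_{ij}=w_{ji}$ and independently of the past. If $i$ is regular, then
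$$X_i(t+1)=qX_i(t)+(1-q)X_j(t),$$
and likewise for $j$. Here $q\in[0,1)$ is fixed. All other states, including every stubborn state, stay the same. Let $\mathcal F_t$ be the $\sigma$-field generated by the draws before time $t$.

### 2.2 Communities

The agents form two disjoint communities $\mathcal V_1$ and $\mathcal V_2$, and $\mathcal C(i)=k$ for $i\in\mathcal V_k$. We have $w_{ij}=w_s$ if $\mathcal C(i)=\mathcal C(j)$, and $w_{ij}=w_d$ otherwise. Put $\mathcal V_{rk}=\mathcal V_r\cap\mathcal V_k$ and $\mathcal V_{sk}=\mathcal V_s\cap\mathcal V_k$. The sizes of $\mathcal V_k,\mathcal V_r,\mathcal V_{rk},\mathcal V_{sk}$ are $n_k,n_r,n_{rk},n_{sk}$.

The pair probabilities sum to one. We write this condition as
$$\beta w_s+w_d=\frac1{n_1n_2},\qquad \beta:=\frac{n_1(n_1-1)+n_2(n_2-1)}{2n_1n_2}.\tag{1}$$

### 2.3 Community Recovery and Interaction Estimation

**Problem.** Determine $\mathcal C$, $w_s$, and $w_d$ from the states along one trajectory.

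The observer knows which agents are stubborn, but is not given $q$, the community sizes, or the drawn pairs.

## 3 Model Analysis

This section proves the two facts about time averages on which everything else rests.

**Assumption 1.**
(i) $n_{r1},n_{r2}\ge1$.
(ii) $w_s$ and $w_d$ are positive, distinct, and satisfy (1).
(iii) The initial states are deterministic and lie in the smallest interval $J$ containing the stubborn states.

Updates are convex combinations, so all states remain in $J$. Let $\ell$ be the length of $J$. Define the time averages and their community means, stubborn agents included, by
$$S_i(t):=\frac1{t+1}\sum_{\tau=0}^tX_i(\tau),\qquad m_k(t):=\frac1{n_k}\sum_{i\in\mathcal V_k}S_i(t).$$
Put $a_k:=w_sn_k+w_dn_{3-k}$ and $u_k:=w_dn_{3-k}/a_k\in(0,1)$. Define the residuals $e_i(t)$ by the balance equations
$$S_i(t)=(1-u_k)m_k(t)+u_km_{3-k}(t)+e_i(t),\qquad i\in\mathcal V_{rk},\tag{2}$$
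and let $\varepsilon(t):=\max_{i\in\mathcal V_r}|e_i(t)|$.

**Proposition 1.** *Under Assumption 1, $\varepsilon(t)\to0$ a.s.*

**Proof.** Fix $i\in\mathcal V_{rk}$. The update rule gives
$$\mathbb E\{X_i(\tau+1)-X_i(\tau)\mid\mathcal F_\tau\}=(1-q)\Big(w_s\sum_{j\in\mathcal V_k}X_j(\tau)+w_d\sum_{j\in\mathcal V_{3-k}}X_j(\tau)-a_kX_i(\tau)\Big).\tag{3}$$
Summing over $0\le\tau\le t$, we obtain
$$(1-q)a_k(t+1)e_i(t)=M_i(t+1)+X_i(0)-X_i(t+1),\tag{4}$$
where
$$M_i(t):=\sum_{\tau=1}^t\big(X_i(\tau)-\mathbb E\{X_i(\tau)\mid\mathcal F_{\tau-1}\}\big).$$
The states are bounded, so it suffices to show that $M_i(t)/t\to0$ a.s.

The summands of $M_i$ are martingale differences bounded by $\ell$. They are therefore orthogonal, and $\mathbb E\{M_i(t)^2\}\le\ell^2t$. Thus $\sum_{p\ge1}(M_i(p^2)/p^2)^2$ has finite expectation, and its terms tend to zero a.s. For $p^2\le t<(p+1)^2$ we have $|M_i(t)-M_i(p^2)|\le2p\ell$, which gives the claim. $\square$

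To separate the communities, the stubborn agents must pull them toward different values.

**Assumption 2.** $n_{s1},n_{s2}\ge1$, and the stubborn means $\sigma_k:=n_{sk}^{-1}\sum_{i\in\mathcal V_{sk}}X_i(0)$ satisfy $\sigma_1\ne\sigma_2$.

The observations do not depend on which community is called the first. We choose the names so that
$$(w_s-w_d)(\sigma_1-\sigma_2)>0.\tag{5}$$
This is the convention adopted in Appendix E of [1], namely that the regular agents of community 1 have the larger limiting average.

Let $D(t):=m_1(t)-m_2(t)$, and define the constants
$$\kappa:=1+\frac{n_{r1}u_1}{n_{s1}}+\frac{n_{r2}u_2}{n_{s2}},\qquad D_*:=\frac{\sigma_1-\sigma_2}{\kappa},\qquad \theta:=1-u_1-u_2,\qquad \Delta:=\theta D_*.$$
Then $\kappa>1$, $D_*\neq0$, and $|\theta|<1$. Also $\Delta>0$, by (5) and
$$\theta=(1-u_1)(1-u_2)-u_1u_2=\frac{n_1n_2(w_s^2-w_d^2)}{a_1a_2}.\tag{6}$$
Write $\bar S(t)$ for the mean of $S_i(t)$ over $\mathcal V_r$. The next result is deterministic.

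**Proposition 2.** *Under Assumptions 1 and 2, the following hold for every $t$.*

*(i) $|D(t)-D_*|\le n_r\varepsilon(t)$.*

*(ii) If $\varepsilon(t)<\Delta/(3n_r)$, then $S_i(t)>\bar S(t)>S_j(t)$ for all $i\in\mathcal V_{r1}$ and $j\in\mathcal V_{r2}$.*

**Proof.** We omit the argument $t$. Equation (2) reads
$$S_i=m_1-u_1D+e_i\quad(i\in\mathcal V_{r1}),\qquad S_j=m_2+u_2D+e_j\quad(j\in\mathcal V_{r2}).\tag{7}$$
The deviations from $m_k$ sum to zero over $\mathcal V_k$, so
$$n_{s1}(\sigma_1-m_1)-n_{r1}u_1D+\sum_{i\in\mathcal V_{r1}}e_i=0,\qquad n_{s2}(\sigma_2-m_2)+n_{r2}u_2D+\sum_{j\in\mathcal V_{r2}}e_j=0.$$
Divide by $n_{s1}$ and $n_{s2}$, respectively, and subtract:
$$\kappa(D-D_*)=\frac1{n_{s1}}\sum_{i\in\mathcal V_{r1}}e_i-\frac1{n_{s2}}\sum_{j\in\mathcal V_{r2}}e_j.$$
This proves (i).

Under the hypothesis of (ii), part (i) gives $\theta D\ge\Delta-n_r\varepsilon>2n_r\varepsilon$. By (7), $S_i-e_i$ is constant on each $\mathcal V_{rk}$, and its value on $\mathcal V_{r1}$ exceeds its value on $\mathcal V_{r2}$ by $\theta D$. Hence, for $i\in\mathcal V_{r1}$ and $j\in\mathcal V_{r2}$,
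$$S_i-\bar S\ge\frac{n_{r2}}{n_r}\theta D-2\varepsilon>0,\qquad \bar S-S_j\ge\frac{n_{r1}}{n_r}\theta D-2\varepsilon>0.\qquad\square$$

## 4 Joint Recovery and Estimation Algorithm

In this section we restate the algorithm of [1] in our notation. Stubborn agents never move, so labeling them requires side information.

**Assumption 3.** For each $i\in\mathcal V_s$, the algorithm is given a regular agent $j_i$ with $\mathcal C(j_i)=\mathcal C(i)$.

**Algorithm 1** ([1]). Fix $a>0$ and arbitrary initial estimates. For $t=1,2,\dots$, do the following.

1. *Averaging.* Compute $S_i(t)$ for $i\in\mathcal V_r$, and their mean $\bar S(t)$.

2. *Community recovery.* For $i\in\mathcal V_r$, set $\hat{\mathcal C}(i,t)=1$ if $S_i(t)>\bar S(t)$, and $\hat{\mathcal C}(i,t)=2$ otherwise. For $i\in\mathcal V_s$, set $\hat{\mathcal C}(i,t)=\hat{\mathcal C}(j_i,t)$.

3. *Interaction estimation.* Compute $\hat{\mathcal V}_{rk}$, $\hat{\mathcal V}_{sk}$, $\hat n_k$, and $\hat\beta$ from the current labels, as in Section 2.2. Let $\bar S_1(t)$ be the mean of $S_i(t)$ over $\hat{\mathcal V}_{r1}$. Set
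$$\begin{aligned}
h_1(t)&=|\hat{\mathcal V}_{s1}|\,\bar S_1(t)-\sum_{i\in\hat{\mathcal V}_{s1}}X_i(0),\\
h_2(t)&=\hat n_2\bar S_1(t)-\sum_{i\in\hat{\mathcal V}_{r2}}S_i(t)-\sum_{i\in\hat{\mathcal V}_{s2}}X_i(0),\\
g(t)&=h_1(t)-\hat\beta h_2(t),\\
\hat w_s(t)&=\hat w_s(t-1)-\frac at\operatorname{sgn}(g(t))\Big(g(t)\hat w_s(t-1)+\frac{h_2(t)}{\hat n_1\hat n_2}\Big),\\
\hat w_d(t)&=\frac1{\hat n_1\hat n_2}-\hat\beta\,\hat w_s(t).
\end{aligned}$$

**Remark 1.** Step 3 is undefined if all regular time averages are equal, since $\hat{\mathcal V}_{r1}$ is then empty. By Propositions 1 and 2, this happens only finitely often a.s. Any real values may be assigned to the two estimates at those times.

## 5 Convergence Analysis

This section proves the main theorem and then states its quantitative versions. We need one fact about real sequences.

**Lemma 1.** *Let $c>0$ and $y(t)\ge0$. If $y(t)\le(1-c/t)\,y(t-1)+o(1/t)$, then $y(t)\to0$.*

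**Proof.** Fix $\zeta>0$. For large $t$ the last term is at most $c\zeta/t$, so $y(t)-\zeta\le(1-c/t)(y(t-1)-\zeta)$. The factors $1-c/t$ are positive for $t>c$, and their product tends to zero. Thus $\limsup y(t)\le\zeta$. $\square$

The following result is Theorem 2 of [1].

**Theorem 1 (Convergence of Algorithm 1).** *Let Assumptions 1–3 hold.*

*(i) There is an a.s. finite random integer $T\ge1$ such that $\hat{\mathcal C}(i,t)=\mathcal C(i)$ for all $i\in\mathcal V$ and $t>T$.*

*(ii) $(\hat w_s(t),\hat w_d(t))\to(w_s,w_d)$ a.s.*

**Proof.** By Proposition 1, we may fix a trajectory on which $\varepsilon(t)\to0$.

(i) By Proposition 2(ii) and Assumption 3, all labels are correct whenever $\varepsilon(t)<\Delta/(3n_r)$. Let $T$ be the last time $t\ge1$ at which this inequality fails, or $T=1$ if there is none.

(ii) Let $t>T$, so that the estimated sets are the true ones. Let $\bar e$ be the mean of $e_i$ over $\mathcal V_{r1}$, with the argument $t$ again omitted. Step 3 gives $h_k=n_k(\bar S_1-m_k)$ for $k=1,2$, and (7) gives $\bar S_1=m_1-u_1D+\bar e$. Therefore
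$$h_1=n_1\bar e-w_d\frac{n_1n_2}{a_1}D,\qquad h_2=n_2\bar e+w_s\frac{n_1n_2}{a_1}D.$$
Using (1), we get
$$g=(n_1-\beta n_2)\bar e-\frac D{a_1},\qquad gw_s+\frac{h_2}{n_1n_2}=w_sh_1+w_dh_2=a_1\bar e.$$
The first identity and Proposition 2(i) show that
$$g(t)\to\eta:=-D_*/a_1\ne0.\tag{8}$$
By the second identity, the error $z(t):=\hat w_s(t)-w_s$ satisfies
$$z(t)=\Big(1-\frac{a|g(t)|}t\Big)z(t-1)-\frac{a\,a_1}t\operatorname{sgn}(g(t))\,\bar e(t).\tag{9}$$
Since $\bar e(t)\to0$, Lemma 1 applies to $|z(t)|$ with $c=a|\eta|/2$. Hence $z(t)\to0$. Finally, $\hat w_d(t)-w_d=-\beta z(t)$ by (1). $\square$

**Remark 2.** The proof uses only that the stubborn states are constant, the regular states are bounded, and the conditional drift is (3). It does not use the Markov property. For completeness, Appendix D gives a short proof of the stability theorem of [1] as well.

For quantitative results, we replace the second-moment bound on $M_i$ by a tail bound. Put $b:=(1-q)\min\{a_1,a_2\}$.

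**Theorem 2 (Sample complexity).** *Let Assumptions 1–3 hold, and put $t_*:=3n_r\ell/(b\Delta)$. For every $t_0\ge t_*$ and every integer $t>t_0$,*
$$\mathbb P\{\hat{\mathcal C}(i,t)=\mathcal C(i)\text{ for all }i\in\mathcal V\}\ge1-2n_r\exp\Big\{-\frac{2(t-t_0)^2}{t_0^2\,t}\Big\}.$$

**Proof.** See Appendix A. $\square$

**Theorem 3 (Convergence rate).** *Let Assumptions 1–3 hold, and let $\eta$ be as in (8). For $0\le d<\min\{1/2,a|\eta|\}$,*
$$(\hat w_s(t)-w_s,\ \hat w_d(t)-w_d)=o(t^{-d})\quad\text{a.s.}$$

**Proof.** See Appendix B. $\square$

**Remark 3.** Appendix C shows that the value of $t_0$ in [1] is at least $\frac23\sqrt{n_r}(n_r+1)\,t_*$, and that $\eta$ equals the constant of the same name in [1]. So Theorem 2 strengthens Theorem 3 of [1], and Theorem 3 is Theorem 4 of [1].

## 6 Conclusion and Future Work

We proved the convergence of the algorithm of [1] from one telescoping identity and one scalar equation. The same argument gave the convergence rate and an improved sample-complexity bound. That bound does not use the fact that a given agent moves only rarely. It remains to be seen whether a variance-sensitive estimate of $M_i$ gives the optimal dependence on the network size.

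## Appendix

### A Proof of Theorem 2

We use the Azuma–Hoeffding inequality in the following form.

**Lemma 2** ([13, Theorem 9.1]). *Let $V_1,V_2,\dots$ be martingale differences with respect to $(\mathcal F_\tau)$. Suppose that $Z_\tau\le V_\tau\le Z_\tau+\ell$ a.s., where $Z_\tau$ is $\mathcal F_{\tau-1}$-measurable and $\ell>0$ is a constant. Then, for $x>0$,*
$$\mathbb P\Big\{\Big|\sum_{\tau=1}^tV_\tau\Big|\ge x\Big\}\le2\exp\Big\{-\frac{2x^2}{t\ell^2}\Big\}.$$

The lemma applies to $M_i$, with $Z_\tau=\min J-\mathbb E\{X_i(\tau)\mid\mathcal F_{\tau-1}\}$.

Suppose that some label is wrong at time $t$. By Proposition 2(ii), $|e_i(t)|\ge\Delta/(3n_r)$ for some $i\in\mathcal V_r$. Then (4) gives
$$|M_i(t+1)|\ge\frac{b(t+1)\Delta}{3n_r}-\ell=\ell\Big(\frac{t+1}{t_*}-1\Big)>0.$$
By Lemma 2 and a union bound, the probability of this event is at most
$$2n_r\exp\Big\{-2\Big(\frac{\sqrt{t+1}}{t_*}-\frac1{\sqrt{t+1}}\Big)^2\Big\}.$$
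The theorem follows because
$$\frac{\sqrt{t+1}}{t_*}-\frac1{\sqrt{t+1}}\ge\frac{\sqrt t}{t_0}-\frac1{\sqrt t}=\frac{t-t_0}{t_0\sqrt t}>0.\qquad\square$$

### B Proof of Theorem 3

Lemma 2 gives $\mathbb P\{|M_i(t)|\ge\ell\sqrt{t\log t}\}\le2t^{-2}$. By the Borel–Cantelli lemma and (4), $\varepsilon(t)=O(\sqrt{(\log t)/t})$ a.s. In particular, $t^d\bar e(t)\to0$.

Put $y(t):=t^d|z(t)|$. For large $t$, equations (8) and (9) give
$$\begin{aligned}
y(t)&\le\Big(1-\frac1t\Big)^{-d}\Big(1-\frac{a|g(t)|}t\Big)y(t-1)+o(1/t)\\
&=\Big(1-\frac{a|\eta|-d+o(1)}t\Big)y(t-1)+o(1/t).
\end{aligned}$$
Lemma 1 with $c=(a|\eta|-d)/2$ yields $y(t)\to0$. The rate for $\hat w_d$ follows from $\hat w_d(t)-w_d=-\beta z(t)$. $\square$

### C Comparison of constants

This appendix verifies Remark 3. Let $X^r(t)$ and $\mathbf x^s$ be the vectors of regular and stubborn states. The dynamics have the form
$$X^r(t+1)=A(t)X^r(t)+B(t)\mathbf x^s,$$
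where the matrices $[A(t)\ B(t)]$ are row stochastic, independent, and identically distributed. Denote their mean by $[\bar A\ \bar B]$.

Each regular agent meets a given stubborn agent with probability at least $\min\{w_s,w_d\}$. So the row sums of $\bar A$ are at most
$$r:=1-(1-q)\min\{w_s,w_d\}<1,\tag{10}$$
and $\rho(\bar A)<1$. Moreover, $\bar A$ is symmetric, so $\rho(\bar A)$ is at least each diagonal entry $1-(1-q)(a_k-w_s)$. Hence $0<1-\rho(\bar A)\le b$.

Let $\mu:=\max_{x\in J}|x|$. In our notation, the constants of [1] are
$$\delta=w_s^2n_{s1}n_{s2}+w_sw_d(n_1n_{s1}+n_2n_{s2})+w_d^2(n_1n_2-n_{r1}n_{r2}),$$
$$\eta^{[1]}=\frac{a_2n_{s1}n_{s2}(\sigma_2-\sigma_1)}{\delta n_1n_2},\qquad t_0^{[1]}=\frac{4\delta\,n_r^{3/2}(n_r+1)\,\mu}{(1-\rho(\bar A))\,|w_s^2-w_d^2|\,n_{s1}n_{s2}|\sigma_1-\sigma_2|}.$$
Comparing the coefficients of $w_s^2$, $w_sw_d$, and $w_d^2$ shows that
$$a_1a_2n_{s1}n_{s2}\kappa=a_1a_2n_{s1}n_{s2}+w_d(a_2n_2n_{r1}n_{s2}+a_1n_1n_{r2}n_{s1})=n_1n_2\delta.$$
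Therefore $\eta=-D_*/a_1=\eta^{[1]}$. By (6), we also have $\Delta=(w_s^2-w_d^2)n_{s1}n_{s2}(\sigma_1-\sigma_2)/\delta$. Since $\ell\le2\mu$,
$$t_0^{[1]}=\frac{4n_r^{3/2}(n_r+1)\mu}{(1-\rho(\bar A))\Delta}\ge\frac{2n_r^{3/2}(n_r+1)\ell}{b\Delta}=\frac23\sqrt{n_r}(n_r+1)\,t_*>t_*.$$

### D Result on stability

The following result is Theorem 1 of [1]. We use the matrices and the bound (10) from Appendix C. The distributional part is the classical backward-iteration argument [3], written out for this model.

**Proposition 3.** *Let Assumption 1 hold with $\mathcal V_s\neq\emptyset$, and put $\mathbf x^r:=(I-\bar A)^{-1}\bar B\mathbf x^s$. The chain $X^r(t)$ has a unique stationary distribution and converges to it in distribution. This distribution has mean $\mathbf x^r$. Moreover, $\mathbb E\{X^r(t)\}\to\mathbf x^r$, and $S^r(t):=(S_i(t))_{i\in\mathcal V_r}\to\mathbf x^r$ a.s.*

**Proof.** Let $\Phi(t):=A(0)\cdots A(t-1)$, with $\Phi(0)=I$. These matrices are nonnegative, and $\mathbb E\{\mathbf 1^T\Phi(t)\mathbf 1\}=\mathbf 1^T\bar A^t\mathbf 1\le n_rr^t$ by (10). So $\Phi(t)\to0$ a.s., and the series
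$$Y:=\sum_{t\ge0}\Phi(t)B(t)\mathbf x^s$$
converges a.s. and in mean, with $\mathbb E\{Y\}=\mathbf x^r$. Its law is stationary, because $Y=A(0)Y'+B(0)\mathbf x^s$ for a copy $Y'$ of $Y$ that is independent of the first draw.

Reversing the order of the first $t$ draws shows that $X^r(t)$ has the same law as
$$\Phi(t)X^r(0)+\sum_{\tau<t}\Phi(\tau)B(\tau)\mathbf x^s,$$
which tends to $Y$ a.s. This holds for every initial vector independent of the draws, so both convergence in distribution and uniqueness follow. The expectations converge because the states are bounded.

Finally, the conditional drift of $X^r(\tau)$ is $-(I-\bar A)(X^r(\tau)-\mathbf x^r)$. By (2) and (3), the entry of $(I-\bar A)(S^r(t)-\mathbf x^r)$ indexed by $i\in\mathcal V_{rk}$ is thus $(1-q)a_ke_i(t)$. It tends to zero a.s. by Proposition 1, and $I-\bar A$ is invertible. $\square$

## References

[1] Y. Xing, X. He, H. Fang, and K. H. Johansson, "Community structure recovery and interaction probability estimation for gossip opinion dynamics," *Automatica*, vol. 154, 111105, 2023. Theorem and appendix numbers refer to arXiv:2102.09683.

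[2] Y. Xing, X. He, H. Fang, and K. H. Johansson, "Community detection for gossip dynamics with stubborn agents," in *IEEE Conference on Decision and Control*, pp. 4915–4920, 2020.

[3] P. Diaconis and D. Freedman, "Iterated random functions," *SIAM Review*, vol. 41, no. 1, pp. 45–76, 1999.

[4] H.-F. Chen, *Stochastic Approximation and Its Applications*. Kluwer, 2002.

[5] D. Acemoğlu, G. Como, F. Fagnani, and A. Ozdaglar, "Opinion fluctuations and disagreement in social networks," *Mathematics of Operations Research*, vol. 38, no. 1, pp. 1–27, 2013.

[6] C. Ravazzi, P. Frasca, R. Tempo, and H. Ishii, "Ergodic randomized algorithms and dynamics over networks," *IEEE Transactions on Control of Network Systems*, vol. 2, no. 1, pp. 78–87, 2015.

[7] Y. Xing and K. H. Johansson, "Concentration in gossip opinion dynamics over random graphs," arXiv:2301.05352, 2023.

[8] Y. Xing and K. H. Johansson, "Almost exact recovery in gossip opinion dynamics over stochastic block models," arXiv:2312.02415, 2023.

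[9] L. Breiman, "The strong law of large numbers for a class of Markov chains," *Annals of Mathematical Statistics*, vol. 31, no. 3, pp. 801–803, 1960.

[10] P. W. Glynn and D. Ormoneit, "Hoeffding's inequality for uniformly ergodic Markov chains," *Statistics & Probability Letters*, vol. 56, no. 2, pp. 143–146, 2002.

[11] K. L. Chung, *A Course in Probability Theory*, 3rd ed. Academic Press, 2001.

[12] K. L. Chung, "On a stochastic approximation method," *Annals of Mathematical Statistics*, vol. 25, no. 3, pp. 463–483, 1954.

[13] L. Devroye, L. Györfi, and G. Lugosi, *A Probabilistic Theory of Pattern Recognition*. Springer, 1996.
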